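\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Primal Separation for Mod-$k$ Cuts with\\ Two Nonzero Residues per Row or Column}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Primal Separation for Mod-$k$ Cuts}
\institute{}
\maketitle

\begin{abstract}
A mod-$k$ cut for an integer system $Ax\le b$ is a Gomory-Chv\'atal cut whose multipliers lie in $\{0,1/k,\dots,(k-1)/k\}$. For $k=2$, Brandl and Schulz gave polynomial-time primal separation procedures when $A$ has at most two odd entries per row or per column. They left open how to extend these to larger $k$. We settle this question, for primal and for standard separation.

If every row has at most two entries not divisible by $k$, and these are $\pm1$ modulo $k$, we solve both problems in polynomial time for every fixed $k$. The exponent of the running time is $O(\log k\log\log k)$, which is optimal up to a factor $O((\log\log k)^2)$ under the Exponential Time Hypothesis. For $k=3$ the restriction to $\pm1$ is void, and $2n$ shortest-path computations suffice.

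We also show that the row case becomes strongly NP-hard as soon as one further pair of residues $\pm r$ is admitted, and that the column case is strongly NP-hard for every $k\ge3$. Hence, unless P $=$ NP, the unrestricted row case is tractable exactly for $k\le3$, and the column case exactly for $k=2$.

\keywords{Integer Programming \and Gomory-Chv\'atal Cuts \and Mod-$k$ Cuts \and Primal Separation \and Treewidth}
\end{abstract}

\section{Introduction}

Let $A\in\Z^{m\times n}$ and $b\in\Z^m$, and write $P=\{x\in\mathbb{R}^n\colon Ax\le b\}$ and $P_I=\operatorname{conv}(P\cap\Z^n)$. Given an integer $k\ge2$, a \emph{mod-$k$ cut} is an inequality
\begin{equation}\label{eq:cut}
 \tfrac1k\,\mu^TAx\le\big\lfloor\tfrac1k\,\mu^Tb\big\rfloor,
 \quad\text{where }\mu\in\{0,\dots,k-1\}^m\text{ and }\mu^TA\equiv0.
\end{equation}
Congruences are modulo $k$ unless stated otherwise. These inequalities are Gomory-Chv\'atal cuts \cite{Gomory58,Chvatal} and hence valid for $P_I$. The points of $P$ that satisfy all of them form the \emph{mod-$k$ closure} $P_{\text{mod }k}$ \cite{CFL}. For $k=2$ one obtains the $\{0,\frac12\}$-cuts of Caprara and Fischetti \cite{CF}, which include the blossom and the odd-cycle inequalities.

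Dual and primal cutting plane methods access these cuts through the following two problems, respectively.

\medskip
\noindent\textbf{The separation problem.} The input is $(A,b)$ and a rational point $x^*\in P$. Return a mod-$k$ cut that $x^*$ violates, if there is one.

\medskip
\noindent\textbf{The primal separation problem.} The input also contains a vertex $\hat x$ of $P_I$. Return a mod-$k$ cut that $x^*$ violates and $\hat x$ satisfies with equality, if there is one.
\medskip

Primal separation reduces to separation \cite{PG}. For 0/1 polytopes, Eisenbrand, Rinaldi, and Ventura \cite{ERV} proved that it is as powerful as optimization. Both problems above are $\mathcal{NP}$-hard already for $k=2$, and so are their counterparts for general Gomory-Chv\'atal cuts \cite{CF,Eisenbrand,LL}.

One way around this is to ask for less. Caprara, Fischetti, and Letchford \cite{CFL} find a mod-$k$ cut in polynomial time provided that it is violated by the largest possible amount, $(k-1)/k$. Letchford \cite{Letchford} has a result of the same kind for general Gomory-Chv\'atal cuts. Brandl and Schulz \cite{BS} approximate $P_{\text{mod }k}$ within a factor $1+\varepsilon$ if $b>0$. Approximations of the Gomory-Chv\'atal closure of packing polytopes are due to Mastrolilli \cite{Mastrolilli} and to Eisenbrand, Fiorini, Rohwedder, and Wei \cite{EFRW}.

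Another way is to restrict the matrix. We call an entry of $A$ that is not divisible by $k$ a \emph{nonzero residue}. Bounds on the variables may be used in \eqref{eq:cut} like any other inequality, but we disregard them when counting the nonzero residues of a column. For $k=2$, Caprara and Fischetti \cite{CF} solved the separation problem in polynomial time when there are at most two nonzero residues per column, or at most two per row. Brandl and Schulz \cite{BS} showed that primal separation then needs only $m+2n$ minimum cuts or $m+n$ shortest paths, respectively. They left the extension to larger $k$ as an open problem, and pointed out the difficulty: the set of inequalities used in a cut no longer determines the multipliers.

Our first contribution extends the row case to every modulus. It covers standard as well as primal separation, with or without bounds on the variables.

\begin{theorem}\label{thm:main}
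Let $k\ge2$ and $\ell=\lfloor\log_2k\rfloor+1$. Suppose that each row of $A$ has at most two nonzero residues, and that in rows with exactly two, both are congruent to $\pm1$. Then the separation and the primal separation problem for mod-$k$ cuts can be solved in time $(nk)^{O(\ell\log\ell)}$ times a polynomial in the input size.
\end{theorem}

This is polynomial for fixed $k$, and quasi-polynomial if $k$ is part of the input and encoded in unary. For $k=2$ the hypothesis is that of \cite{CF,BS}, whose procedures remain the faster ones in that case. For $k=3$ every nonzero residue is still $\pm1$, and we obtain a procedure of comparable cost.

\begin{theorem}\label{thm:three}
Suppose that each row of $A$ has at most two entries not divisible by $3$. Then the separation and the primal separation problem for mod-$3$ cuts can be solved by $2n$ single-source shortest-path computations in a digraph with $6n$ nodes and at most $12m$ arcs.
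\end{theorem}

Our second contribution shows that little more is possible. The column case does not extend at all, and the residues in Theorem~\ref{thm:main} cannot be chosen more freely.

\begin{theorem}\label{thm:col}
For every fixed $k\ge3$, primal separation of mod-$k$ cuts for systems $Ax\le b$, $0\le x\le\one$ is strongly $\mathcal{NP}$-hard, even if each column of $A$ has at most two nonzero residues and these are congruent to $\pm1$.
\end{theorem}

\begin{theorem}\label{thm:row}
For every fixed $k\ge4$ and $r\not\equiv0,\pm1$, primal separation of mod-$k$ cuts for systems $Ax\le b$, $0\le x\le\one$ is strongly $\mathcal{NP}$-hard, even if each row of $A$ has at most two nonzero residues and these are congruent to $\pm1$ or $\pm r$.
\end{theorem}

Moreover, the exponent in Theorem~\ref{thm:main} is nearly optimal.

\begin{theorem}\label{thm:eth}
Unless the Exponential Time Hypothesis fails, there is no function $f$ such that primal separation for the systems of Theorem~\ref{thm:main} can be solved in time $f(k)\,|I|^{o(\log k/\log\log k)}$, where $|I|$ is the input size.
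\end{theorem}

By Lemma~\ref{lem:tight} below, the three lower bounds also hold for standard separation. Together with the column case for $k=2$ from \cite{CF,BS}, we arrive at the following classification.

\begin{corollary}
Assume $\mathcal P\ne\mathcal{NP}$, fix $k\ge2$, and consider either separation problem for systems $Ax\le b$, $0\le x\le\one$.
\begin{enumerate}
\item With at most two nonzero residues per column, it is solvable in polynomial time if and only if $k=2$.
\item With at most two nonzero residues per row, it is solvable in polynomial time if and only if $k\le3$.
\item With at most two nonzero residues per row, all from a fixed set $S\subseteq\Z_k\setminus\{0\}$ such that $1\in S=-S$, it is solvable in polynomial time if and only if $S=\{\pm1\}$.
\end{enumerate}
\end{corollary}

The proof of Theorem~\ref{thm:main} views separation as a circulation problem in which flow is conserved only modulo $k$. There is thus one congruence for every node. This distinguishes our setting from congruency-constrained totally unimodular problems \cite{NSZ} and from circulations in a given homology class on a fixed surface \cite{MSW}, where the number of congruences is bounded. The main observation is that, if there is a violated cut, some most violated cut is supported on a graph of treewidth $O(\ell\log\ell)$, however complicated the graph of the whole system is.

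\section{Separation for mod-$k$ cuts with at most two nonzero residues per row}

Let $a_j$ be the $j$-th row of $A$, let $e_i$ denote a unit vector, and put $s^*=b-Ax^*\ge0$. For $\mu$ as in \eqref{eq:cut}, let $\theta(\mu)\in\{0,\dots,k-1\}$ be the remainder of $\mu^Tb$. The cut can then be written as
\begin{equation}\label{eq:slack}
 \mu^T(b-Ax)\ge\theta(\mu).
\end{equation}
We begin with the tight cuts. The first part of the next lemma is the mod-$k$ version of \cite[Lemma~1]{BS}. The second part is the reduction of Padberg and Gr\"otschel \cite{PG} with an explicit step length.

\begin{lemma}\label{lem:tight}
Let $\hat x\in P\cap\Z^n$ and $\hat s=b-A\hat x$. The cut given by $\mu$ is tight at $\hat x$ if and only if $\mu^T\hat s\le k-1$. It is tight at $\hat x$ and violated by $x^*$ if and only if it is violated by $x'=\hat x+\frac1k(x^*-\hat x)\in P$.
\end{lemma}

\begin{proof}
The number $\mu^T\hat s$ is a non-negative integer congruent to $\theta(\mu)$. So it equals $\theta(\mu)$ exactly if it is at most $k-1$. Next, we have
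\[
 \mu^T(b-Ax')=(1-\tfrac1k)\,\mu^T\hat s+\tfrac1k\,\mu^Ts^*.
\]
If the cut is not tight at $\hat x$, this is at least $k-1\ge\theta(\mu)$. If it is tight, this is less than $\theta(\mu)$ exactly if $\mu^Ts^*<\theta(\mu)$. \qed
\end{proof}

It therefore suffices to treat standard separation. For $\theta\in\{1,\dots,k-1\}$, consider
\begin{equation}\label{eq:group}
 \min\{\mu^Ts^*\colon \mu\in\Z^m_{\ge0},\ \mu^TA\equiv0,\ \mu^Tb\equiv\theta\}.
\end{equation}
We call $\mu^Ts^*$ the \emph{cost} of $\mu$. Reducing the entries of $\mu$ modulo $k$ preserves feasibility and does not increase the cost. By \eqref{eq:slack}, a violated cut exists if and only if the minimum is less than $\theta$ for some $\theta$.

Call a feasible solution $\mu$ of \eqref{eq:group} \emph{irreducible} if there is no nonzero $h\in\{0,\pm1\}^m$ with $\supp h\subseteq\supp\mu$, $h^TA\equiv0$, and $h^Tb\equiv0$. The following exchange argument goes back to Gomory \cite{Gomory69}; see also Eisenbrand and Shmonin \cite{ES}.

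\begin{lemma}\label{lem:irr}
If \eqref{eq:group} is feasible, it has an irreducible optimal solution in $\{0,\dots,k-1\}^m$.
\end{lemma}

\begin{proof}
Let $\mu$ be the lexicographically smallest optimal solution. Its entries are less than $k$. If a vector $h$ as above existed, then $\mu+h$ and $\mu-h$ would both be feasible, and hence both optimal. One of them is lexicographically smaller than $\mu$. \qed
\end{proof}

For the rest of this section, $A$ satisfies the hypothesis of Theorem~\ref{thm:main}. We regard a row $j$ with two nonzero residues, in columns $u$ and $v$, as an edge between $u$ and $v$. Fix $\sigma_{j,u},\sigma_{j,v}\in\{\pm1\}$ congruent to these two entries, and define the \emph{sign} of the edge as $-\sigma_{j,u}\sigma_{j,v}$. The sign of a path or cycle is the product of the signs of its edges. Let $G_\mu$ be the multigraph on $[n]$ formed by the edges in $\supp\mu$.

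\subsection{Arbitrary modulus}

Along a positive cycle, the multipliers can be changed by $\pm1$ without affecting $\mu^TA$ modulo $k$. If $G_\mu$ has many disjoint positive cycles, some combination of these changes preserves $\mu^Tb$ as well, which irreducibility forbids. To deduce a bound on the treewidth, we use the following theorem of Cames van Batenburg, Huynh, Joret, and Raymond \cite[Theorem~1.1]{CHJR}. For every planar graph $H$ there is a constant $c$ such that every graph with at most $p$ node-disjoint subgraphs containing an $H$-minor can be made $H$-minor-free by deleting at most $cp\log_2(p+1)$ nodes. Fix an integer $c\ge1$ that works for $H=K_4$, and put
\[
 \omega=c\,\ell\,\lceil\log_2\ell\rceil+3.
\]

\begin{lemma}\label{lem:tw}
If $\mu$ is irreducible, then $G_\mu$ has a tree decomposition in which every bag has at most $\omega$ nodes.
\end{lemma}

\begin{proof}
Consider a positive cycle with consecutive edges $j_1,\dots,j_p$, where $j_i$ and $j_{i+1}$ meet in $v_i$ and $j_{p+1}=j_1$. Put $h_{j_1}=1$ and
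\[
 h_{j_{i+1}}=-\sigma_{j_i,v_i}\,\sigma_{j_{i+1},v_i}\,h_{j_i}\qquad(i=1,\dots,p).
\]
This is consistent, since the product of the $p$ factors is the sign of the cycle. With zeros elsewhere, we get a vector $h\in\{0,\pm1\}^m$ whose support is the cycle and which satisfies $h^TA\equiv0$.

Suppose that $G_\mu$ has $\ell$ node-disjoint positive cycles, with vectors $h^1,\dots,h^\ell$. As $2^\ell>k$, there are distinct $I,I'\subseteq[\ell]$ with $\sum_{i\in I}b^Th^i\equiv\sum_{i\in I'}b^Th^i$. The vector $\sum_{i\in I}h^i-\sum_{i\in I'}h^i$ then contradicts irreducibility.

A graph with a $K_4$-minor contains a subdivision of $K_4$, and thus three internally disjoint paths between two nodes. Two of these paths have the same sign and form a positive cycle. So $G_\mu$ has fewer than $\ell$ node-disjoint subgraphs with a $K_4$-minor. Apply the theorem quoted above to the underlying simple graph. It yields a set $X$ of at most $\omega-3$ nodes such that $G_\mu-X$ has no $K_4$-minor. Such a graph has a tree decomposition with bags of size at most three \cite{Diestel}. We add $X$ to every bag. \qed
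\end{proof}

We know neither $G_\mu$ nor its decomposition, but we do not need to. The decomposition shows that the rows of an optimal cut can be summed up in such a way that every intermediate sum has at most $\omega$ nonzero residues. There are few such sums modulo $k$, so we can tabulate them all. This is in the spirit of the Dreyfus-Wagner algorithm for Steiner trees \cite{DW}.

\begin{proof}[of Theorem \ref{thm:main}]
A \emph{state} is a pair $(z,\beta)\in\Z_k^n\times\Z_k$ in which $z$ has at most $\omega$ nonzero entries. There are at most $k(nk)^\omega$ states. For $\nu\in\Z^m_{\ge0}$, let $\pi(\nu)$ be $(\nu^TA,\nu^Tb)$ reduced modulo $k$.

We keep a table with at most one vector for each state. To \emph{offer} a vector $\nu$ means to reduce it modulo $k$ and, if $\pi(\nu)$ is a state, to store it there unless that state already holds a vector of no larger cost. First, we offer $te_j$ for all $j\in[m]$ and $t\in\{0,\dots,k-1\}$. Then we perform $m$ rounds. In each round, we offer the sum of any two, not necessarily distinct, vectors that were in the table at the start of the round. The running time is as claimed.

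A vector stored at $(0,\theta)$ is feasible for \eqref{eq:group}. It remains to show that an optimal solution ends up there whenever \eqref{eq:group} is feasible. Let $\mu$ be as in Lemma~\ref{lem:irr}. For $J\subseteq\supp\mu$, let $\mu_J$ agree with $\mu$ on $J$ and be zero elsewhere. Call a non-empty set $J$ \emph{reached} if $\pi(\mu_J)$ is a state that, after $|J|-1$ rounds, holds a vector of cost at most $\mu_J^Ts^*$. Singletons are reached. The union $J$ of two disjoint reached sets is reached, provided that $\pi(\mu_J)$ is a state. We have to show that $\supp\mu$ is reached.

Take the tree decomposition of Lemma~\ref{lem:tw}, with tree $T$ and bags $X_\tau$, and root $T$ arbitrarily. Assign each row in $\supp\mu$ to one node of $T$ whose bag contains the columns of all its nonzero residues. Let $J_\tau$ be the set of rows assigned to $\tau$ or to a descendant of $\tau$. It is partitioned into \emph{pieces}: the singletons of the rows assigned to $\tau$, and the non-empty sets $J_{\tau'}$ for the children $\tau'$ of $\tau$.

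Let $J$ be any union of pieces of $J_\tau$, and let $v\notin X_\tau$. The nodes whose bags contain $v$ lie in a single component of $T-\tau$. So $J$ contains either all or none of the rows in $\supp\mu$ that have a nonzero residue in column $v$. Since $\mu^TA\equiv0$, we get $(\mu_J^TA)_v\equiv0$ in both cases. Hence $\pi(\mu_J)$ is a state.

By induction from the leaves, all pieces of $J_\tau$ are reached. Adding them one at a time shows that $J_\tau$ is reached if it is non-empty. At the root, $J_\tau=\supp\mu$. This solves the separation problem, and Lemma~\ref{lem:tight} takes care of primal separation. \qed
\end{proof}

The algorithm solves \eqref{eq:group} for every $\theta$, so it even finds a most violated cut. The inequalities \eqref{eq:cut} have polynomial encoding length, and membership in $P$ is easy to test. The equivalence of separation and optimization \cite{GLS} therefore gives the following.

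\begin{corollary}
For every fixed $k$ and all systems as in Theorem~\ref{thm:main}, linear optimization over $P_{\text{mod }k}$ can be solved exactly in polynomial time.
\end{corollary}

One can also allow $t$ designated columns with arbitrary entries. In Lemma~\ref{lem:tw}, apply the pigeonhole principle to these columns together with $b$, and add them to every bag. Theorem~\ref{thm:main} then holds with $\ell=\lfloor(t+1)\log_2k\rfloor+1$.

\subsection{Modulus three}

For $k=3$, every vector over $\Z_3$ has a representative with entries in $\{0,\pm1\}$. Irreducibility then forces the support to be a minimal linearly dependent set of rows over $\Z_3$. These sets are the circuits of a signed graph, which were described by Zaslavsky \cite[Theorems 5.1 and 8B.1]{Zaslavsky}. Call a negative cycle, or a row with exactly one nonzero residue, an \emph{end}. We view the latter as attached to the node of that residue. Two parallel edges count as a cycle. The minimal dependent sets are:
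\begin{enumerate}
\item[(a)] a row without nonzero residues;
\item[(b)] a positive cycle;
\item[(c)] two ends with exactly one common node, or two node-disjoint ends together with a path that joins them and meets them only in its endpoints.
\end{enumerate}
We search for these sets in a covering graph that records the current multiplier and the right-hand side. It plays the role of the double cover in the separation of odd-cycle inequalities \cite{GS}.

\begin{proof}[of Theorem \ref{thm:three}]
The digraph $D$ has a node $(v,\alpha,\beta)$ for all $v\in[n]$, $\alpha\in\Z_3\setminus\{0\}$, and $\beta\in\Z_3$. For each edge $j$, both orders $(u,v)$ of its endpoints, each $t\in\{1,2\}$, and each $\beta\in\Z_3$, there is an arc
\[
 (u,\,-ta_{j,u},\,\beta)\ \longrightarrow\ (v,\,ta_{j,v},\,\beta+tb_j)\qquad\text{of length }ts^*_j.
\]
Note that this arc multiplies the second coordinate by the sign of $j$. Let $d(u,\alpha;v,\alpha';\beta)$ be the distance from $(u,\alpha,0)$ to $(v,\alpha',\beta)$. All these distances are obtained by $2n$ single-source computations. Summing the vectors $te_j$ along a walk between these two nodes gives a vector $\nu\in\Z^m_{\ge0}$ whose cost is the length of the walk, with
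\[
 A^T\nu\equiv\alpha'e_v-\alpha e_u\quad\text{and}\quad b^T\nu\equiv\beta.
\]

Let $f(v,\alpha,\beta)$ be the minimum of $d(v,\alpha;v,-\alpha;\beta)$ and of all $ts^*_j$ with $t\in\{1,2\}$, $ta_j\equiv\alpha e_v^T$, and $tb_j\equiv\beta$. Since $-2\alpha\equiv\alpha$, this value, if finite, is the cost of a vector $\nu$ with $A^T\nu\equiv\alpha e_v$ and $b^T\nu\equiv\beta$. Hence each finite number among the following is the cost of a feasible solution of \eqref{eq:group}, which we can read off from the paths:
\begin{align*}
 &\text{(a)}\quad ts^*_j, &&\text{where } t\in\{1,2\},\ a_j\equiv0,\ tb_j\equiv\theta;\\
 &\text{(b)}\quad d(v,\alpha;v,\alpha;\theta);\\
 &\text{(c)}\quad f(u,\alpha,\beta_1)+d(u,\alpha;v,\alpha';\beta_2)+f(v,-\alpha',\beta_3),
   &&\text{where }\beta_1+\beta_2+\beta_3\equiv\theta.
\end{align*}
We claim that the least of these $O(m+n^2)$ numbers is the optimum of \eqref{eq:group}.

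Let $\mu$ be as in Lemma~\ref{lem:irr}. Suppose that a nonzero $h\in\Z_3^m$ with $h^TA\equiv0$ is supported on a proper subset of $\supp\mu$. Then $\theta h-(h^Tb)\mu$ is nonzero over $\Z_3$ and contradicts irreducibility. So $\supp\mu$ is of type (a), (b), or (c). For type (a), the claim is clear. For the other types, observe that if a node meets just two rows of the support, their contributions to that column cancel. If both are edges, the corresponding arcs can therefore be concatenated in $D$.

For type (b), going around the cycle thus gives a walk from some $(v,\alpha,0)$ to $(v,\alpha,\theta)$ of length $\mu^Ts^*$.

For type (c), let the connecting path run from $u$ to $v$, where $u=v$ if the ends share a node. If the end at $u$ is a negative cycle, going around it gives a walk from some $(u,\alpha,0)$ to some $(u,-\alpha,\beta_1)$. So, for both kinds of ends, the end at $u$ contributes some $\alpha e_u\not\equiv0$ to $A^T\mu$ and some $\beta_1$ to $b^T\mu$, at a cost of at least $f(u,\alpha,\beta_1)$. By cancellation at $u$, the path gives a possibly empty walk from $(u,\alpha,0)$ to some $(v,\alpha',\beta_2)$. The other end must contribute $-\alpha'e_v$ and $\beta_3=\theta-\beta_1-\beta_2$, at a cost of at least $f(v,-\alpha',\beta_3)$. This proves the claim. Primal separation follows from Lemma~\ref{lem:tight}. \qed
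\end{proof}

\section{Hardness of primal separation for mod-$k$ cuts}

All three reductions use the same construction. As in the hardness proof of Caprara and Fischetti \cite{CF}, we add variables whose coefficients are multiples of the modulus. They let us prescribe the slacks without changing any residue.

\begin{lemma}\label{lem:real}
Let $R\in\Z^{m\times n}$, $\beta\in\Z^m_{\ge0}$, $g\in\Z^m$, $\xi\in\Z^n_{>0}$, and $U\in\{1,k\}$, where $g_j\le0$ whenever $\beta_j=0$. In polynomial time, one can compute a feasible point of
\begin{equation}\label{eq:system}
 Rx+k(y-y')\le\beta,\qquad 0\le x,y,y'\le U\one
\end{equation}
with the following property. It violates a mod-$k$ cut that is tight at the origin if and only if there are vectors $\mu,\nu^+,\nu^-$ with entries in $\{0,\dots,k-1\}$ such that
\begin{align}
 R^T\mu+\nu^+-\nu^-&\equiv0,\label{eq:cong}\\
 \beta^T\mu+U\,\one^T\nu^+&\le k-1,\label{eq:budget}\\
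 g^T\mu+\xi^T(\nu^+-\nu^-)&>0.\label{eq:gain}
\end{align}
\end{lemma}

\begin{proof}
Let $\eta=g-R\xi$, with positive and negative parts $\eta^+$ and $\eta^-$, and let $1/\delta=1+\|(\xi,\eta,g)\|_\infty$. Take the point $(x,y,y')=\delta\,(\xi,\eta^+/k,\eta^-/k)$. It satisfies the bounds, and $Rx+k(y-y')=\delta g\le\beta$.

In a mod-$k$ cut, the two bounds of any variable $y_j$ or $y'_j$ must have equal multipliers. Setting both to zero leaves the left-hand side unchanged and, by Lemma~\ref{lem:tight}, preserves tightness at the origin. So we only need multipliers $\mu$ for the first $m$ inequalities, $\nu^+$ for the upper bounds on $x$, and $\nu^-$ for the lower bounds on $x$. They define a cut if and only if \eqref{eq:cong} holds. By Lemma~\ref{lem:tight}, this cut is tight at the origin if and only if \eqref{eq:budget} holds. In that case its right-hand side is zero, and its left-hand side at our point is $\delta/k$ times the expression in \eqref{eq:gain}. \qed
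\end{proof}

The origin is a vertex of the integer hull of \eqref{eq:system}. If $k$ and the data are polynomially bounded, then so are all numerators and denominators in the resulting instance. For $U=1$ the upper bounds can take part in tight cuts, and the next lemma keeps them out.

\begin{lemma}\label{lem:box}
In Lemma~\ref{lem:real}, let $U=1$ and $\beta=(k-1)e_{j^*}$. Suppose that the columns of $R$ are partitioned into groups such that the columns of each group sum to zero and $\xi$ is constant on each group. Then every solution of \eqref{eq:cong}--\eqref{eq:gain} has $\mu_{j^*}=1$ and $\nu^+=0$.
\end{lemma}

\begin{proof}
The sum of $\nu^+_i-\nu^-_i$ over a group is divisible by $k$ by \eqref{eq:cong}, and it is at most $k-1$ by \eqref{eq:budget}. It is therefore at most zero, and so is $\xi^T(\nu^+-\nu^-)$. As $g_j\le0$ for $j\ne j^*$, inequality \eqref{eq:gain} requires $\mu_{j^*}\ge1$. Now apply \eqref{eq:budget}. \qed
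\end{proof}

\subsection{At most two nonzero residues per column}

As in \cite{BS}, rows are nodes and columns are edges, so the multipliers label the nodes. Two labels lead to a minimum cut problem, and three labels lead to a three-terminal cut problem. Here we are given a graph $G=(V,E)$, distinct nodes $t_0,t_1,t_2$, and an integer $0\le B\le|E|$. The question is whether deleting at most $B$ edges can separate the three nodes pairwise. Dahlhaus et al.\ \cite{DJPSY} proved that this is $\mathcal{NP}$-complete.

\begin{proof}[of Theorem \ref{thm:col}]
Index the rows of $R$ by $V\setminus\{t_0\}$, and use the conventions $e_{t_0}=0$ and $\mu_{t_0}=0$. For each edge $uv$, introduce the two columns $\pm(e_u-e_v)$, with $\xi$-value $1$. Add the two columns $\pm(e_{t_1}+e_{t_2})$, with $\xi$-value $B+1$. Let $U=1$, $\beta=(k-1)e_{t_1}$, and $g=k(B+1)e_{t_1}$.

By Lemma~\ref{lem:box}, with the pairs of columns as groups, we may restrict ourselves to $\mu_{t_1}=1$ and $\nu^+=0$. Then \eqref{eq:budget} holds, and \eqref{eq:cong} says that $\nu^-$ is the remainder of $R^T\mu$. The two entries of $\nu^-$ that belong to a pair either both vanish or add up to $k$. Thus \eqref{eq:gain} holds if and only if $\mu_{t_2}=k-1$ and at most $B$ edges $uv$ have $\mu_u\ne\mu_v$.

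Since $k\ge3$, the labels $0$, $1$, and $k-1$ of the terminals are distinct, so these edges separate the terminals. Conversely, suppose that deleting at most $B$ edges separates them. Then we label the component of $t_1$ with $1$, that of $t_2$ with $k-1$, and all other nodes with $0$. \qed
\end{proof}

\subsection{At most two nonzero residues per row}

Fix $k\ge4$ and $r\in\{2,\dots,k-2\}$. We pass through the following problem.

\medskip
\noindent\textbf{The modular flow problem.} The input is a loopless digraph with distinct nodes $s$ and $t$, a \emph{type} $a_e\in\{\pm1,\pm r\}$ and a weight $w_e\in\Z_{\ge0}$ for each arc $e$, and a budget $B\in\Z_{\ge0}$. An arc with multiplier $\mu_e\in\{0,\dots,k-1\}$ carries $a_e\mu_e\in\Z_k$ and costs $w_e\mu_e$. The multipliers form a \emph{flow} if the net outflow, taken in $\Z_k$, is $1$ at $s$ and $0$ at every node other than $s$ and $t$. Is there a flow of cost at most $B$?
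\medskip

We reduce from three-dimensional matching, which is $\mathcal{NP}$-complete \cite{GJ}. Its input consists of disjoint sets $X_1,X_2,X_3$ of size $N$ and a set of triples in $X_1\times X_2\times X_3$. The question is whether $N$ of the triples cover all elements. We may assume that every element lies in some triple.

Suppose first that $r$ is coprime to $k$. The idea is that two arc types can make it strictly cheaper to split a flow value than to send it along one arc. Repeated splitting creates many sources, which must then be grouped into sets whose supplies add up to zero.

\begin{lemma}\label{lem:split}
Let $\gcd(r,k)=1$ and $d\in\{1,\dots,k-1\}$. There are $a,a'\in\{\pm1,\pm r\}$ and positive integers $w,w'$ such that
\[
 \min\{w\mu+w'\mu'\colon a\mu+a'\mu'\equiv d,\ \mu,\mu'\in\Z_{\ge0}\}
\]
is at most $k^3$ and has a unique optimal solution, which satisfies $1\le\mu,\mu'\le k-1$.
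\end{lemma}

\begin{proof}
Let $u=\min\{r,k-r\}$, so that $2\le u<k/2$ and $u\nmid k$. We first find $D\in\{d,k-d\}$ and $v\in\{u,k-u\}$ with $v<D$ and $v\nmid D$. Let $D_1=\max\{d,k-d\}>u$ and $D_2=k-D_1$. If $u\nmid D_1$, take $(D,v)=(D_1,u)$. Otherwise $u\nmid D_2$. If then $D_2>u$, take $(D_2,u)$. In the remaining case $D_2<u$, hence $k-u<D_1<2(k-u)$, and we take $(D_1,k-u)$.

Choose $a\in\{\pm1\}$ with $aD\equiv d$, and $a'\in\{\pm r\}$ with $a'\equiv av$. The constraint becomes $\mu+v\mu'\equiv D$. Let $T\in\{1,\dots,k-1\}$ solve $vT\equiv D$. Then $vT>D$, since $v\nmid D$. Consider the objective $T\mu+D\mu'$. A solution with $\mu=0$ or $\mu'=0$ has value at least $TD$, whereas $(D-v,1)$ has value $TD-vT+D<TD$. So both entries of every minimizer are positive.

Now put $w=kT+1$ and $w'=kD$, which gives the objective $k(T\mu+D\mu')+\mu$. All minimizers of either objective have entries less than $k$. The new objective therefore selects, among the minimizers of the old one, the unique one with least $\mu$. Its value is at most $kTD+k\le k^3$. \qed
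\end{proof}

\begin{lemma}\label{lem:coprime}
If $\gcd(r,k)=1$, the modular flow problem is strongly $\mathcal{NP}$-hard.
\end{lemma}

\begin{proof}
Take a complete binary tree with root $s$, directed away from $s$, whose depth $L$ is minimal with $2^{L-1}\ge k^2N$. Give the root the label $1\in\Z_k$. At an inner node with label $d$, apply Lemma~\ref{lem:split}. The two outgoing arcs get the types $a$ and $a'$, and we call the optimal $\mu$ and $\mu'$ their \emph{canonical} multipliers. The children get the labels $a\mu$ and $a'\mu'$. These are nonzero, since $a$ and $a'$ are units.

The labels of two siblings have a nonzero sum, so they are not both $k/2$. Hence at least $2^{L-1}$ leaves have a label of order at least three in $\Z_k$. Some label $d^*$, of order $q\ge3$, thus occurs on at least $kN\ge qN$ leaves.

Let $W$ consist of $X_2$, $X_3$, and $q-2$ copies of each element of $X_1$. Each triple defines a $q$-element subset of $W$. A three-dimensional matching exists if and only if some of these subsets partition $W$. Identify $W$ with $qN$ leaves of label $d^*$, and join every other leaf to $t$ by an arc of type $1$ and weight $0$. Add a node $\tau$ for each triple. For each $z\in W$ in its subset, add a \emph{link}: a new node that is entered by one arc from $z$ and one from $\tau$, both of type $1$ and weight $1$. In any flow, a link is either unused or transfers a nonzero value from $z$ to $\tau$ at cost exactly $k$. Put $B_0=kqN$.

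We define the weights of the tree from the bottom up. Let $C(v)=0$ for each leaf $v$. For an inner node $v$ with children $v'$ and $v''$, put
\[
 \Lambda(v)=B_0+1+C(v')+C(v'').
\]
The two arcs leaving $v$ get the weights $\Lambda(v)w$ and $\Lambda(v)w'$, with $w,w'$ from Lemma~\ref{lem:split}. Let $C(v)$ be the cost of the canonical multipliers on all arcs below $v$. The budget is $B=C(s)+B_0$. From $C(v)+B_0+1\le(k^3+1)\Lambda(v)$ we get, by induction, $B<(2k^3+2)^L(B_0+1)$. So the budget and all weights are polynomial in $N$.

Consider a flow, and a tree node $v$ whose outgoing arcs together carry its label. We claim that the arcs of the tree below $v$ are all canonical or cost more than $C(v)+B_0$. This is trivial at a leaf. If the two arcs leaving an inner node $v$ are canonical, it follows by induction. Otherwise, by uniqueness in Lemma~\ref{lem:split}, these two arcs exceed their canonical cost by at least $\Lambda(v)$. They then cost more than $C(v)+B_0$ on their own.

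A flow of cost at most $B$ is therefore canonical on the whole tree and uses at most $qN$ links. Each of the $qN$ nodes of $W$ receives $d^*\ne0$, so it uses exactly one link, and this link transfers $d^*$. As $d^*$ has order $q$, conservation at a node $\tau$ means that all or none of its $q$ links are used. This yields a partition of $W$. Conversely, a partition of $W$ extends the canonical multipliers to a flow of cost $B$. \qed
\end{proof}

If $r$ and $k$ have a common divisor, arcs of type $r$ can only carry values from a proper subgroup. We then let the unit of flow choose triples along its way, and use these arcs to check the choices.

\begin{lemma}\label{lem:divisor}
If $\gamma=\gcd(r,k)>1$, the modular flow problem is strongly $\mathcal{NP}$-hard.
\end{lemma}

\begin{proof}
Let $q=k/\gamma\ge2$. A \emph{free arc} has type $r$ and weight $0$. It can carry exactly the multiples of $\gamma$. All other arcs will have type $1$ and weight $1$.

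There are stages $0,\dots,N$, each with a set of \emph{options}, which are sequences over $X_2\cup X_3$. Stage $0$ has one option, which lists every element $q-1$ times. Stage $i\ge1$ has an option $(z,z')$ for each triple $(x_i,z,z')$, where $x_i$ is the $i$-th element of $X_1$. Let $h_i$ be the common length of the options of stage $i$, and put $B=\gamma\sum_ih_i$.

Create a node for each element of $X_2\cup X_3$, and nodes $o_0=s,o_1,\dots,o_{N+1}=t$. For an option $(z_1,\dots,z_h)$ of stage $i$, add the following alternating path with new inner nodes:
\[
 o_i=p_0\to c_1\leftarrow p_1\to c_2\leftarrow\dots\to c_h\leftarrow p_h=o_{i+1}.
\]
Add a free arc from each $c_j$ to $z_j$, and a free arc to $t$ from each $p_j$ other than $s$ and $t$.

Consider a flow modulo $\gamma$, where the free arcs carry nothing. On the path of an option, all forward arcs have the same multiplier $\varphi$ modulo $\gamma$, and all backward arcs have $-\varphi$. In each stage, the values $\varphi$ add up to $1$ modulo $\gamma$. An option of stage $i$ with $\varphi\not\equiv0\pmod\gamma$ costs at least $\gamma h_i$. Hence a flow of cost at most $B$ selects exactly one option per stage. On its path the multipliers are $1$ on the forward arcs and $\gamma-1$ on the backward arcs, and on all other paths they are zero.

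Each node $c_j$ of a selected option then receives $\gamma$ and passes it on to $z_j$. Conservation at an element $z$ says that its number of occurrences in the selected options is divisible by $q$. Because of stage $0$, it must occur in at least one selected triple. So the $N$ selected triples cover all elements.

Conversely, a three-dimensional matching selects options in which every element occurs exactly $q$ times. Choose the multipliers on the paths as above. The imbalance at each node $c_j$ and at each node $p_j\ne s,t$ is a multiple of $\gamma$, and its free arc removes it. This gives a flow of cost $B$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:row}]
Take an instance of the modular flow problem, and index the columns of $R$ by its nodes. An arc $f=(u,v)$ gives the row $a_f(e_u-e_v)^T$, with $\beta_f=0$ and $g_f=-w_f$. Add a row $j^*$ equal to $(e_t-e_s)^T$, with $\beta_{j^*}=k-1$ and $g_{j^*}=B+1$. Let $U=1$ and $\xi=(B+1)\one$.

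Lemma~\ref{lem:box} applies with a single group, so every solution of \eqref{eq:cong}--\eqref{eq:gain} has $\mu_{j^*}=1$ and $\nu^+=0$. Then \eqref{eq:gain} forces $\nu^-=0$. For these values, \eqref{eq:budget} holds, \eqref{eq:cong} says that the remaining multipliers form a flow, and \eqref{eq:gain} says that it costs at most $B$. The theorem follows from Lemmas~\ref{lem:real}, \ref{lem:coprime}, and~\ref{lem:divisor}. \qed
\end{proof}

\subsection{Dependence on the modulus}

In \emph{partitioned subgraph isomorphism}, we are given graphs $G$ and $H$ and a map $\phi\colon V(G)\to V(H)$. The task is to pick one node from each fibre of $\phi$ so that nodes picked for adjacent nodes of $H$ are adjacent in $G$. Marx \cite{Marx} showed that, unless the Exponential Time Hypothesis fails, this cannot be done in time $f(H)\,|V(G)|^{o(q/\log q)}$ for any function $f$, where $q=|E(H)|$.

We use a modulus of size $2^{\Theta(q)}$ and treat \eqref{eq:budget} as a knapsack constraint. The knapsack can only be filled by choosing one edge of $G$ for each edge of $H$. In \eqref{eq:gain}, we charge for each node that these edges touch.

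\begin{proof}[of Theorem \ref{thm:eth}]
We may assume that $H$ has no isolated nodes and that $\phi$ maps each edge of $G$ to an edge of $H$. Number the edges of $H$ by $0,\dots,q-1$, and call the number of its image the \emph{class} of an edge of $G$. Let
\[
 h=|V(H)|,\qquad M=q2^q,\qquad k=qM+2^q.
\]
The matrix $R$ has columns $v$ and $v'$ for each $v\in V(G)$, and two more columns $o$ and $o'$. Its rows are:
\begin{itemize}
\item $(e_u+e_v)^T$ for each edge $uv$ of class $i$, with $\beta_j=M+2^i$ and $g_j=k(h+1)\beta_j$;
\item $(e_v+e_{v'})^T$ and $(e_{v'}+e_o)^T$ for each $v\in V(G)$, with $\beta_j=0$ and $g_j=-1$;
\item $(e_o+e_{o'})^T$ and $e_{o'}^T$, with $\beta_j=0$ and $g_j=-(h+1)(k-2)$.
\end{itemize}
Let $U=k$ and $\xi=k^2(h+1)\one$. The system \eqref{eq:system} satisfies the hypothesis of Theorem~\ref{thm:main}, and the instance has size polynomial in $|V(G)|+q$.

Inequality \eqref{eq:budget} implies $\nu^+=0$ and $g^T\mu<k^2(h+1)$, so \eqref{eq:gain} requires $\nu^-=0$. Regard the multipliers of the edge rows as a multiset $F$ of $p$ edges. By \eqref{eq:gain} we need $p\ge1$, and by \eqref{eq:budget} we need $p\le q$, as $(q+1)M\ge k$.

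For any such $F$, the congruence \eqref{eq:cong} has a unique solution in the other multipliers. The two rows of a node $v$ get $k-\deg_F(v)$ and $\deg_F(v)$ if $F$ touches $v$, and zero otherwise. The last two rows get $k-2p$ and $2p$, since $0<2p<k$. If $V(F)$ denotes the set of touched nodes, then
\[
 \tfrac1k\,g^T\mu=(h+1)\,(\beta^T\mu-k+2)-|V(F)|.
\]
So \eqref{eq:budget} and \eqref{eq:gain} hold if and only if $\beta^T\mu=k-1$ and $|V(F)|\le h$.

Because $(q-1)(M+2^{q-1})<qM$, the equation $\beta^T\mu=k-1$ forces $p=q$. The classes of the edges in $F$ then express $2^q-1$ as a sum of $q$ powers of two. These powers are distinct, since otherwise repeatedly merging equal ones would give a binary expansion of $2^q-1$ with fewer than $q$ ones. Hence $\beta^T\mu=k-1$ if and only if $F$ consists of one edge from each class. Such a set touches every fibre, so $|V(F)|\le h$ means that it touches exactly one node in each.

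A violated tight cut thus exists if and only if the subgraph problem has a solution. Since $k$ depends only on $q$ and $\log k=\Theta(q)$, the theorem follows from Marx's bound. \qed
\end{proof}

\section{Conclusion}

The two tractable cases of $\{0,\frac12\}$-separation behave differently for larger moduli. The column case is hard from $k=3$ on. The row case remains tractable for every fixed $k$, as long as the rows with two nonzero residues describe a signed graph.

Two questions remain. First, the exponents in Theorems~\ref{thm:main} and~\ref{thm:eth} differ by a factor of order $(\log\log k)^2$. Part of this gap would disappear if Lemma~\ref{lem:tw} held with bags of size $O(\log k)$. Second, the instances in Theorem~\ref{thm:eth} have the bounds $0\le x\le k\one$. We do not know whether primal separation for the systems of Theorem~\ref{thm:main} can be solved in time polynomial in both $k$ and the input size when $0\le x\le\one$ is part of the system.

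\end{document}
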